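# Regret in Online Recommendation Systems with an Exhaustible Catalogue

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online recommendation when users can run out of good items. In each of $T$ rounds, one of $m$ users arrives at random and must be offered one of $n$ items that she has not received before. Ariu, Ryu, Yun and Proutière analysed this problem when $T=o(mn)$ and $\log m=o(n)$, so that good items are always available. We show that their characterization of the regret fails if either condition is removed, and we find what replaces it. For clustered items, we derive the exact coefficient of $n\log m$ in the optimal regret. With a large catalogue, the regret jumps from $O(T/m)$ to order $(T/m)\log m$ when users exhaust the best cluster, and it tends to zero once they reach the worst one. For a catalogue of fixed size, we derive the exact analogue of the Lai–Robbins bound, which is governed by the birthday times $m^{1/2},m^{2/3},\dots$. Both limits are attained by an algorithm that delegates exploration to the most active users.

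## 1 Introduction

A recommendation system should not offer the same item twice to the same user. Ariu, Ryu, Yun and Proutière [1] quantified the cost of this *no-repetition* constraint when $m$ users arrive at random over $T$ rounds. For clustered items and statistically identical users, they identified three components of regret, due to the constraint, to the unknown clusters, and to the unknown success rates. They also gave an algorithm with regret $O(T/m+\log^3T)$.

These results assume that the number $n$ of items satisfies $T=o(mn)$ and $\log m=o(n)$. The second condition is presented in [1] as involving no loss of generality. Together, the two conditions ensure that no user exhausts the best cluster. This paper asks how far the results can be extended. We use the *true regret* of [1, Appendix C], whose Oracle also obeys the constraint, and obtain the following answers.

(i) For clustered items and $n\to\infty$, the optimal regret is $(\Phi_A+o(1))\,n\log m$ for an explicit constant $\Phi_A$. Suppose that $n=\omega(\log m)$ and $T\sim\gamma mn$, and let $\alpha_1$ and $\alpha_K$ be the proportions of best and worst items. Then $\Phi_A>0$ when $\alpha_1<\gamma<1-\alpha_K$. So, with three or more clusters, the rate $T/m$ fails by a factor $\log m$ beyond $T=\alpha_1mn$. This threshold is sharp.

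(ii) The condition $\log m=o(n)$ cannot be dropped either. For $T=m$, $n\sim\log m/\log\log m$ and three clusters, the optimal regret has order $\log^2m/\log\log m$. All three components identified in [1] are $O(\log m)$ in this example.

(iii) For a fixed number of items with distinct success rates, the optimal regret is $(\Phi_F+o(1))\log m$, again with an explicit constant. For two items with rates $p_1>p_2$ and $T=O(m)$, it is asymptotic to
$$
e^{-T/m}\,\frac{p_1-p_2}{\mathrm{kl}(p_2,p_1)}\,\log\min\{T,\sqrt m\}.
$$

Our analysis exposes a fourth component of regret. When good items are plentiful, discarding one by mistake costs little, because it can be replaced. When they run out, the same mistake hurts every user who needed the item, so each poor item must be tested about $\log m$ times.

The price of a test depends on who receives it. An active user would have gone far down the catalogue anyway, so testing on her is cheap. But active users appear late, and while the algorithm waits for them, other users leave for good. The constants $\Phi_A$ and $\Phi_F$ resolve this trade-off. The proofs of the main results are in the appendix.

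## 2 Related Work

The closest work is [1], from which we take the model. The no-repetition constraint was studied earlier in [2], and matching bounds up to logarithmic factors for noiseless responses appear in [3, 4]. In these papers good items do not run out. Pal et al. [5] do compare with a constrained Oracle on a finite catalogue. Their users are served synchronously, and their bounds are worst-case and polynomial in the horizon. Our bounds are problem-specific, have exact constants, and depend on the fluctuations of the arrivals.

Our change of measure is that of Lai and Robbins [6], and our sample sizes follow the principle of KL-UCB [7]. Pricing a sample against the last arm that the Oracle would use goes back to bandits with multiple plays [8] and with budgets [9]. In sleeping bandits [10], the available arms do not depend on past decisions, whereas here they do.

Several papers study exploration that is sometimes cheap or free [11, 12, 13]. In particular, Degenne, Garcelon and Perchet [12] obtain lower bounds by applying a change of measure before the free samples arrive, an idea we also use. In those models the opportunities are external. Here the constraint determines both the price of a sample and the confidence required, and a mistake can be repaired if the user returns.

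## 3 Models and Preliminaries

In round $t\le T$, a user $u_t$ is drawn uniformly from $[m]$, independently of the past. Let $N_u(t)$ be the number of requests of $u$ up to round $t$, and let $V_t=N_{u_t}(t)$. If $V_t\le n$, the algorithm observes $u_t$ and recommends a *feasible* item $i_t$, meaning one that she has not received. It then observes an independent Bernoulli response with mean $\rho_{i_t}$. If $V_t>n$, nothing is recommended.

Let $S_u$ be the final set of items received by $u$, and let $C_i(t)$ be the number of recommendations of item $i$ up to round $t$. The Oracle serves every user in decreasing order of $\rho_i$. The regret $R^\pi(T)$ of an algorithm $\pi$ is the Oracle's expected reward minus that of $\pi$.

We write $L=\log m$, $\log^+=\max\{\log,0\}$, and $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one.

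### 3.1 Problem structures and regrets

**Model A. Clustered items.** As in [1], each item independently has rate $p_k$ with probability $\alpha_k>0$. The rates $1>p_1>\dots>p_K>0$ and the proportions are fixed. Put $A_k=\alpha_1+\dots+\alpha_k$. We assume that $n\to\infty$, $n\le m$, and
$$
n/L\to a\in[0,\infty],\qquad T/(mn)\to\gamma\in[0,\infty).
$$
If $a=0$, we also assume that $L/(n\log^+(mn/T))\to\nu\in[0,\infty]$. If $a=\infty$, we exclude the transition points $\gamma\in\{A_1,\dots,A_{K-1}\}$.

**Model F. Fixed catalogue.** The number $n\ge2$ is fixed, and the items have arbitrary distinct rates in $(0,1)$. In the analysis we number the items so that $p_1>\dots>p_n$, and view them as $K=n$ clusters of size one. We assume that $\min\{1,\log T/L\}\to\tau\in(0,1]$ and $T/m\to\lambda\in[0,\infty]$.

In both models, let $G_k$ be the union of the $k$ best clusters, and let $Z_k=|G_k|$.

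**Lemma 1.** *Let $D_k(u)=\min\{|S_u\setminus G_k|,\,|G_k\setminus S_u|\}$. Then*
$$
R^\pi(T)=\sum_{k<K}(p_k-p_{k+1})\,\mathbb E\sum_uD_k(u).
$$
*The minimum equals its first entry if $N_u(T)\le Z_k$, and its second if $N_u(T)\ge Z_k$.*

*Proof.* Write $\rho_i=p_K+\sum_{k<K}(p_k-p_{k+1})\mathbf 1\{i\in G_k\}$. The Oracle gives $u$ exactly $\min\{|S_u|,Z_k\}$ items of $G_k$, and the algorithm gives her $|S_u\cap G_k|$. ∎

### 3.2 Preliminaries – User arrival process

In Model A, the arrivals matter through a single exponent. Consider the last time at which no user is on course to make more than $yn$ requests in total. By then, about $m^{\theta(x,y)}$ users have made more than $xn$ requests and will never return.

To define $\theta$, put $h(x,z)=x\log(x/z)-x+z$ for $x\ge z$, and $h(x,z)=0$ for $x<z$. We use the conventions $x/0=\infty$ and $\sup\emptyset=0$. For $x,y\in(0,1)$, let
$$
\theta(x,y)=
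\begin{cases}
\left(1-\dfrac{x}{\min\{\nu,(y-\gamma)^+\}}\right)^+ & \text{if } a=0,\\[3mm]
\big(1-a(\gamma-z_y)-a\,h(x,z_y)\big)^+ & \text{if } 0<a<\infty,\\[1mm]
\mathbf 1\{x<\gamma<y\} & \text{if } a=\infty,
\end{cases}
$$
where $z_y=\sup\{z\in(0,\gamma]: a\,h(y-\gamma+z,z)\ge1\}$. In each case, $\theta(x,y)=0$ when $x\ge y$.

The algorithm uses finite versions of these quantities.

- The *forecast* of round $t$ is $F_t=V_t+(T-t)/m$, the expected final number of requests of $u_t$.
- Let $t_0=\lceil 2nL^2\rceil$. Then $t(y)$ is the first round $t\in[t_0,T]$ with $\mathbb P(N_1(t)+(T-t)/m\ge yn)\ge\min\{1,t_0/m\}$. If there is none, $t(y)=T$.
- For a tolerance $\delta\to0$, $W(x,t)$ is the expected number of users with $N_u(t)\ge xn$ and $N_u(T)-N_u(t)\le3\delta n$.

Note that $t(y)$ is nondecreasing in $y$, and that $W$ is nonincreasing in $x$ and nondecreasing in $t$.

**Lemma 2.** *Consider Model A. Let $x,y\in(0,1)$, with $x,y\ne\gamma$ if $a=\infty$.*

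*(a) If $0<\varepsilon<\theta(x,y)$, there are $\eta>0$ and rounds $t\le T$, depending on $m$, such that the following hold w.h.p.: $\max_uN_u(t)+(T-t)/m\le(y-2\eta)n$, and at least $m^{\theta(x,y)-\varepsilon}$ users have $N_u(T)=N_u(t)\ge(x+\eta)n$.*

*(b) If $x_m\to x$ and $y_m\to y$, then $\limsup\,L^{-1}\log^+W(x_m,t(y_m))\le\theta(x,y)$.*

*(c) Let $y'\le1$ and $t(y')<T$. With probability $1-O(L^{-2})$, uniformly in $y'$, at least $nL^2$ rounds $t\le t(y')$ have $V_t\le n$ and $F_t\ge y'n$.*

## 4 Regret Lower Bounds

### 4.1 Clustered items

Define
$$
\Phi_A=\sum_{r=2}^{K-1}(p_r-p_{r+1})\sum_{\ell>r}\alpha_\ell\,\max_{k<r}\frac{\theta(A_k,A_r)}{\mathrm{kl}(p_\ell,p_k)}.
$$

**Theorem 1.** *In Model A, every algorithm $\pi$, even one that knows $(p,\alpha)$, satisfies*
$$
\liminf\frac{R^\pi(T)}{n\log m}\ge\Phi_A .
$$

Theorem 3 shows that this constant is exact. It behaves as follows in the three regimes.

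(i) When $n=\omega(\log m)$ and $A_{c-1}<\gamma<A_c$ with $2\le c\le K-1$,
$$
\Phi_A=\sum_{\ell>c}\alpha_\ell\,\frac{p_c-p_\ell}{\mathrm{kl}(p_\ell,p_{c-1})}.
$$
A test is priced against the cluster where users stop, and its information is measured against the last cluster they exhaust. For $n\ge\log^3m$, the lower bound exceeds the rate of [1, Theorem 4] by a factor $\log m$.

(ii) When $n\sim a\log m$, the constant depends on the large deviations of the arrivals. The term $a(\gamma-z_y)$ accounts for users who return and can still receive an item they missed.

(iii) When $n=o(\log m)$, the constant can be positive although $T=o(mn)$. For example, $T=m$ and $n\sim L/\log L$ give $\gamma=0$ and $\nu=1$. With $K=3$,
$$
\Phi_A=\frac{\alpha_2\alpha_3}{\alpha_1+\alpha_2}\cdot\frac{p_2-p_3}{\mathrm{kl}(p_3,p_1)}.
$$

### 4.2 Fixed catalogue

Let $\Pi$ be Poisson with mean $\lambda$, and set $p_i=0$ for $i>n$. Define
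$$
c_{jv}=\mathbb E\,(p_{v+\Pi}-p_j)^+,\qquad
\sigma_v=\min\Big\{\tau,\frac v{v+1}\Big\},\qquad
d_{jv}=\max_{k\le v}\frac{1-k(1-\sigma_v)}{\mathrm{kl}(p_j,p_k)}\quad(v<j),
$$
with $c_{jv}=0$ if $\lambda=\infty$. Here $c_{jv}$ is the price of showing item $j$ at a user's $v$-th request. The number $d_{jv}\log m$ counts the samples of $j$ needed before anyone makes a $(v+1)$-th request. Put
$$
\Phi_F=\sum_{j=2}^n\sum_{v<j}(c_{jv}-c_{j,v+1})\,d_{jv}.
$$
An algorithm is *uniformly good* if its regret is $O(m^\varepsilon)$ for every $\varepsilon>0$ and every vector of distinct rates.

**Theorem 2.** *In Model F, every uniformly good algorithm $\pi$ satisfies $\liminf R^\pi(T)/\log m\ge\Phi_F$.*

For $\tau\le1/2$ this is the Lai–Robbins bound. For $m^{1-1/n}\le T=o(m)$ the bound no longer grows with $T$, and
$$
\Phi_F=\sum_{j=2}^n\sum_{v<j}(p_v-p_{v+1})\max_{k\le v}\frac{1-k/(v+1)}{\mathrm{kl}(p_j,p_k)}.
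$$
The hardest comparison for item $j$ therefore need not be with the best item. As $\lambda\to\infty$, the constant tends to zero.

## 5 Algorithms

### 5.1 Clustered items

**The Test-on-Heavy-Users (THU) algorithm.** THU knows $m,n,T,K$, but not $(p,\alpha)$. Set
$$
\delta=\min\{n,L\}^{-1/5},\qquad b=\lceil\delta L\rceil,\qquad M=\lceil2L/\delta^2\rceil,\qquad\Gamma=\lceil\delta n\rceil .
$$
The *score* $\hat\rho_i$ is the mean of the responses to item $i$ so far, ignoring those after the $M$-th.

(a) **Exploration phase.** Until every item has $b$ responses, recommend a feasible item with fewer than $b$ responses. If there is none, recommend any feasible item.

(b) **Clustering phase.** For each item, compute the mean of its first $b$ responses. Find centres $\hat p_1>\dots>\hat p_K$ in $[0,1]$, at least $10\delta$ apart, each lying within $\delta$ of more than $\delta n$ of these means. If this is impossible, repeat phase (a) with $M$ in place of $b$, and then always recommend the feasible item with the highest score.

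Otherwise, let $\hat Z_k$ be the number of these means whose nearest centre has index at most $k$. For $k,r<K$, put $y_r=\hat Z_r/n+5\delta$ and $t_r=t(y_r)$. Put $t_K=T$ and, for $r\le K$,
$$
W_{kr}=W(\hat Z_k/n-2\delta,\;t_r).
$$
Round $t$ is *$r$-heavy* if $F_t\ge y_rn$. The *label* of an item is the index of the centre nearest to its current score, with ties going to the smaller index. An item $i$ with label $\ell$ has the *quotas*
$$
q_i(r)=b+\max_{k<\ell}\frac{\log^+W_{kr}}{\mathrm{kl}(\hat\rho_i,\hat p_k-2\delta)},\qquad r\le K,
$$
where an empty maximum is zero.

(c) **Test phase.** The *level* of round $t$ is
$$
1+\#\{r<K:\ \text{round } t \text{ is } r\text{-heavy, or } t>t_r\}.
$$
In a round of level $r$, item $i$ is *due* if it has fewer than $\min\{M,q_i(r)\}$ responses. If some feasible item is due and the user has had fewer than $\Gamma$ tests, recommend that item. This is a *test*. Otherwise, recommend the feasible item with the highest score.

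Thus $t_r$ is a deadline after which every user takes part in the tests of level $r+1$. With high probability, heavy users have already done almost all of them by then.

**Theorem 3.** *In Model A, $R^{\mathrm{THU}}(T)=(\Phi_A+o(1))\,n\log m$.*

The next result shows that, for a large catalogue, Theorem 1 identifies the right range of horizons.

**Proposition 1.** *Let $a=\infty$, and let $(p,\alpha)$ be known. If $0<\gamma<\alpha_1$, some algorithm has regret $O(T/m)$. If $\gamma>1-\alpha_K$, some algorithm has regret $o(1)$.*

### 5.2 Fixed catalogue

In Model F, THU uses $\delta=L^{-1/5}$, so that $\Gamma=1$ for large $m$. It skips phase (b), and uses the following definitions in phase (c). Round $t$ is $r$-heavy if $V_t>r$, and
$$
t_r=\min\{T,\lceil L^2m^{r/(r+1)}\rceil\}\quad(r<n),\qquad t_n=T,\qquad W_{kr}=m\min\{1,t_r/m\}^k .
$$
Items are ranked by current score with a fixed rule for ties, and $\hat\rho_{(k)}$ is the score of rank $k$. An item $i$ of rank $\ell$ has the quotas
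$$
q_i(r)=b+\max_{k<\ell}\frac{\log^+W_{kr}}{\mathrm{kl}(\hat\rho_i,\hat\rho_{(k)})},
$$
which are read as $+\infty$ if a denominator vanishes.

**Theorem 4.** *In Model F, $R^{\mathrm{THU}}(T)=(\Phi_F+o(1))\log m$ for every vector of distinct rates.*

## 6 Conclusion

Exhausting the catalogue changes the regret in both directions. It forces the algorithm to certify poor items, and it provides users on whom certification is cheap. We determined the resulting leading constants for statistically identical users. Three questions remain open: the windows around the transition points $\gamma=A_k$, the exact order of the regret in the other cases where $\Phi_A=0$, and the extension to clustered users.

## Appendix

Throughout, $m$ is large. We draw an infinite i.i.d. sequence of responses for each item in advance, and its $s$-th recommendation reveals the $s$-th term. The rates and these sequences are independent of the arrivals.

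## A Properties of the user arrival process: Proof of Lemma 2

We use two standard facts. First, the numbers of requests of different users in a given set of rounds are negatively associated [14]. Hence the number of users in a given set with at least $w$ requests, or with none, has variance at most its mean $\mu$. By Chebyshev's inequality,
$$
\text{such a count is at least }\mu/2\text{ with probability at least }1-4/\mu. \tag{1}
$$
To prove (a), we apply (1) to the users with many requests up to round $t$, and then to those among them who do not return. So it suffices to compute expectations.

Second, if $n=O(L)$, $t_0\le t=O(mn)$, and $x$ is bounded away from $0$ and $\infty$, then
$$
\log\mathbb P(N_1(t)\ge xn)=-(1+o(1))\,n\,h\big(x,\tfrac t{mn}\big)+o(L). \tag{2}
$$
The upper bound is Chernoff's, and holds for every $t$. For the lower bound, put $w=\lceil xn\rceil$ and $s=t/m$. If $w\le s$, the probability is at least $1/2$. Otherwise apply Stirling's formula to
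$$
\mathbb P(N_1(t)=w)\ge\frac{s^w}{w!}\Big(1-\frac wt\Big)^w\Big(1-\frac1m\Big)^t,
$$
noting that $w^2/t\to0$.

**Parts (a) and (b) when $a=0$.** For fixed $w>0$, let $s(w)=\lfloor mn\,e^{-L/(wn)}\rfloor$. Then $s(w)=m^{1-o(1)}$ and $s(w)=o(mn)$. Eventually $s(w)\le T$ if $w<\nu$, and $s(w)\ge T$ if $w>\nu$. By (2),
$$
m\,\mathbb P\big(N_1(s(w))\ge xn\big)=m^{1-x/w+o(1)}. \tag{3}
$$

For (a), choose $w<\min\{\nu,y-\gamma\}$ and $\eta>0$ such that $w+\gamma+3\eta<y$ and $1-(x+\eta)/w>\theta(x,y)-\varepsilon$. Take $t=s(w)$. By (3), $\max_uN_u(t)\le(w+\eta)n$ w.h.p., which gives the first claim. The second follows from (3), because a user fails to return with probability $e^{-O(n)}=m^{-o(1)}$.

For (b), take $w>\min\{\nu,(y-\gamma)^+\}$. We claim that eventually $t(y_m)\le s(w)$. This is clear if $s(w)\ge T$. Otherwise $w>(y-\gamma)^+$, and by (3) the probability defining $t(y_m)$ is at least $m^{-1+\Omega(1)}\ge t_0/m$ at round $s(w)$. Hence $W(x_m,t(y_m))\le m^{1-x/w+o(1)}$. Now let $w$ decrease to $\min\{\nu,(y-\gamma)^+\}$.

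**Parts (a) and (b) when $0<a<\infty$.** If $t/(mn)\to z>0$, then (2) gives $m\,\mathbb P(N_1(t)\ge xn)=m^{1-ah(x,z)+o(1)}$. For $y>\gamma$, the map $z\mapsto h(y-\gamma+z,z)$ is continuous and strictly decreasing. For $y\le\gamma$ it is zero.

For (a), we have $z_y>0$. Choose $z<z_y$ and $\eta>0$ such that
$$
a\,h(y-3\eta-\gamma+z,z)>1,\qquad 1-a(\gamma-z)-a\,h(x+\eta,z)>\theta(x,y)-\varepsilon,
$$
and take $t=\lfloor zmn\rfloor$. The first inequality and a union bound give the first claim. The second inequality gives the second claim, since a user fails to return with probability $m^{-a(\gamma-z)+o(1)}$.

For (b), take $z>z_y$ with $z\ne\gamma$, and put $t=\min\{T,\lceil zmn\rceil\}$. Eventually $t(y_m)\le t$. Indeed, $t=T$ if $z>\gamma$, and $a\,h(y-\gamma+z,z)<1$ if $z<\gamma$. Markov's inequality applied to $\delta^{N_1(T)-N_1(t)}$ gives
$$
\mathbb P\big(N_1(T)-N_1(t)\le3\delta n\big)\le\delta^{-3\delta n}e^{-(1-\delta)(T-t)/m}=m^{-a(\gamma-z)^++o(1)}.
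$$
So $W(x_m,t)\le m^{1-a(\gamma-z)^+-ah(x,z)+o(1)}$. Now let $z$ decrease to $z_y$.

**Parts (a) and (b) when $a=\infty$.** For fixed $\eta>0$ and any $t\le T$, Chernoff's bound gives
$$
\mathbb P\big(\max_u|N_u(t)-t/m|\ge\eta n\big)\le m\,e^{-\Omega(n)}=m^{-\omega(1)}. \tag{4}
$$
Part (a) follows with $t=T$. For (b), if $\gamma<x$, then $W(x_m,T)\to0$. If $\gamma>y$, then $t(y_m)=t_0=o(mn)$, and $W(x_m,t_0)\to0$. In the remaining case, use $W\le m$.

**Part (c).** Put $t=t(y')$. Suppose first that $(T-t)/m\ge y'n$. Then each of the first $t_0$ rounds has forecast at least $y'n$. By Markov's inequality, each has $V>n$ with probability at most $t_0/(mn)$. So half of them have $V\le n$, except with probability $O(L^2/m)$.

Otherwise, the event defining $t(y')$ requires $N_1(t)\ge1$. Its probability is then less than one, and hence at least $t_0/m$. By (1), at least $t_0/2$ users satisfy it, except with probability $4/t_0$. For each such user, her request number $\min\{N_u(t),n\}$ is a round of the required kind. ∎

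## B Fundamental limits for Model A: Proof of Theorem 1

**Lemma 3.** *Let $\mathbb P$ and $\mathbb P'$ differ only in the rate of item $j$, which is $p\in(0,1)$ and $q\in(0,1)$ respectively. Let $H$ be an event determined by the arrivals and the other rates, and let $B=H\cap\{C_j(t)\le x\}$. For fixed $\varepsilon>0$,*
$$
\mathbb P(B)\le e^{(\mathrm{kl}(p,q)+\varepsilon)x}\,\mathbb P'(B)+O(1/x).
$$

*Proof.* The event $B$ is determined by the first $\lfloor x\rfloor$ responses of $j$, together with independent variables that have the same law under both models. By Chebyshev's inequality, the log-likelihood ratio of these responses exceeds $(\mathrm{kl}(p,q)+\varepsilon)x$ with $\mathbb P$-probability $O(1/x)$. Change the measure on the complement of this event. ∎

Passing to a subsequence, we may assume that $R^\pi(T)=O(nL)$. Fix $k<r<\ell$ with $\theta=\theta(A_k,A_r)>0$, and fix $0<\varepsilon<\theta/2$. Take $\eta$ and $t$ from Lemma 2(a).

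For an item $j$, let $H_j$ be the event that the conclusions of Lemma 2(a) hold and that, among the other items, fewer than $(A_k+\eta)n-1$ lie in $G_k$ and more than $(A_r-\eta)n$ lie in $G_r$. This event is independent of $\rho_j$, and $\mathbb P(H_j)\to1$ uniformly in $j$. Put
$$
x=\frac{(\theta-2\varepsilon)L}{\mathrm{kl}(p_\ell,p_k)+\varepsilon},\qquad B_j=H_j\cap\{C_j(t)\le x\}.
$$

**Step 1. Poor items are sampled before round $t$.** Suppose that $\rho_j=p_k$ and that $B_j$ holds. Then at least $m^{\theta-\varepsilon}-x$ users have $N_u(T)\ge Z_k$ and never receive $j$. For each of them, $j$ contributes one to $D_k(u)$. By Lemma 1,
$$
\sum_j\mathbb P(B_j\mid\rho_j=p_k)=O(nL\,m^{\varepsilon-\theta}).
$$
Lemma 3 now gives $\sum_j\mathbb P(B_j\mid\rho_j=p_\ell)=O(nLm^{-\varepsilon}+n/L)=o(n)$. Therefore
$$
\sum_j\mathbb P\big(\rho_j=p_\ell,\ H_j,\ C_j(t)>x\big)=(\alpha_\ell-o(1))\,n. \tag{5}
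$$

**Step 2. These samples are expensive.** Condition on the rates and on the first $t$ rounds. On $H_j$, each $N_u(T)$ has conditional mean at most $(A_r-2\eta)n$ and variance $O(n)$. Hence $N_u(T)\le Z_r$ with conditional probability $1-O(1/n)$. In that case, each item of cluster $\ell$ that $u$ has received contributes one to $D_r(u)$.

By (5), cluster $\ell$ contributes at least $(\alpha_\ell-o(1))nx$ to $\mathbb E\sum_uD_r(u)$. Choose the best $k$ for each pair $(r,\ell)$, add these contributions in Lemma 1, and let $\varepsilon\to0$. ∎

## C Fundamental limits for Model F: Proof of Theorem 2

Let $c_j(v,t)=\mathbb E\,(p_{v+\xi}-p_j)^+$, where $\xi$ is binomial with parameters $T-t$ and $1/m$. This quantity is nonincreasing in $v$. For any fixed $\kappa>0$,
$$
c_j(v,t)\to c_{jv}\quad\text{uniformly over } t\le\min\{T,m^{1-\kappa}\}. \tag{6}
$$

We may assume that $\lambda<\infty$, since otherwise $\Phi_F=0$. Fix a small $\varepsilon>0$. Put $s_0=0$ and $s_v=\lfloor m^{\sigma_v-\varepsilon}\rfloor$ for $1\le v<n$. Let $H$ be the event that $\max_uN_u(s_v)\le v$ for all $v<n$. It holds w.h.p., because $m(s_v/m)^{v+1}\to0$.

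**Step 1. Sample sizes.** Fix $k\le v<j$ with $\beta=1-k(1-\sigma_v)>0$. The expected number of users with $N_u(s_v)\ge k$ is asymptotic to $m^{\beta-k\varepsilon}/k!$. Each fails to return with probability tending to $e^{-\lambda}$. Let $H'$ be the event that at least $m^{\beta-n\varepsilon}$ users have $N_u(T)=N_u(s_v)\ge k$. By (1), it holds w.h.p.

Let $\mathbb P'$ be the model in which $p_j$ is replaced by some $q\in(p_k,p_{k-1})$ with $q<p_k+\varepsilon$, where $p_0=1$. Put
$$
x=\frac{(\beta-(n+1)\varepsilon)L}{\mathrm{kl}(p_j,q)+\varepsilon},\qquad B=H'\cap\{C_j(s_v)\le x\}.
$$
Under $\mathbb P'$, item $j$ has rank $k$. So on $B$, at least $m^{\beta-n\varepsilon}-x$ users each lose at least $q-p_k$. Uniform goodness gives $\mathbb P'(B)\le m^{n\varepsilon-\beta+o(1)}$, and Lemma 3 gives $\mathbb P(B)\to0$. Hence, w.h.p.,
$$
C_j(s_v)\ge(d_{jv}-O(\varepsilon))L\qquad\text{for all }v<j. \tag{7}
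$$

**Step 2. Prices.** Keeping the terms $k\ge N_u(T)$ in Lemma 1 shows that user $u$ loses at least $\sum_{j\in S_u}(p_{N_u(T)}-p_j)^+$. Future arrivals are independent of the past, so
$$
R^\pi(T)\ge\sum_j\mathbb E\sum_t\mathbf 1\{i_t=j\}\,c_j(V_t,t).
$$
On $H$, every round $t\le s_v$ has $V_t\le v$. By (6) and summation by parts, using $c_{jj}=0$,
$$
\begin{aligned}
R^\pi(T)&\ge(1-o(1))\sum_j\mathbb E\Big[\mathbf 1_H\sum_{v<j}c_{jv}\big(C_j(s_v)-C_j(s_{v-1})\big)\Big]\\
&=(1-o(1))\sum_j\sum_{v<j}(c_{jv}-c_{j,v+1})\,\mathbb E[\mathbf 1_HC_j(s_v)].
\end{aligned}
$$
The coefficients are nonnegative. Apply (7) and let $\varepsilon\to0$. ∎

## D Performance guarantees of THU

By Theorems 1 and 2, only the upper bounds in Theorems 3 and 4 remain to be proved.

### D.1 Estimates common to both models

Call item $i$ *typical* if, for every $s\ge b$, the mean of its first $s$ responses is within $\delta$ of $\rho_i$. By Hoeffding's inequality, an item is atypical with probability at most
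$$
\frac{2e^{-2b\delta^2}}{1-e^{-2\delta^2}}\le e^{-\delta^3L}\le e^{-L^{2/5}}. \tag{8}
$$

Let $\mathcal E$ be the event that the mean of the first $M$ responses of every item is within $\delta$ of its rate. In Model A, we also require in $\mathcal E$ that at most $\delta n$ items be atypical. The first requirement fails with probability at most $2nm^{-4}$. The second fails with probability at most $2^ne^{-\delta^4nL}=m^{-\omega(1)}$, since $\delta^4n$ and $\delta^4L$ both diverge. The total loss never exceeds $mn\le m^2$, so $\mathcal E^c$ contributes $o(1)$ to the regret.

The exploration phase makes at most $2nb$ recommendations. Indeed, at most $nb$ are of items with fewer than $b$ responses. The others go to users who have already received the last item to be completed, and there are fewer than $b$ such users.

Call a recommendation *exceptional* if it belongs to the exploration phase, or is among the first $M$ recommendations of an atypical item. Let $X_u$ count those made to $u$. By (8),
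$$
\mathbb E\sum_uX_u=o(nL). \tag{9}
$$
On $\mathcal E$, every other recommendation is of an item whose score is within $\delta$ of its rate. Every non-exceptional test is of a typical item.

There are at most $nM$ tests. Call a user *saturated* once she has had $\Gamma$ tests. At most $M/\delta$ users become saturated.

**Lemma 4.** *Let $Y_i=\max_{b\le s\le M}s\,\mathrm{kl}(\bar\rho_{is},\rho_i)$, where $\bar\rho_{is}$ is the mean of the first $s$ responses of item $i$. Uniformly over all random variables $W\in[0,m]$,*
$$
\mathbb E\big[W\,\mathbf 1\{Y_i\ge\log^+W+2\delta^2b\}\big]=o(1).
$$

*Proof.* Chernoff's bound gives $\mathbb P(Y_i\ge y)\le2Me^{-y}$. Put $c=2Me^{-2\delta^2b}$, which tends to zero faster than any power of $L$. The expectation is at most
$$
\mathbb E\min\{m,e^{Y_i-2\delta^2b}\}\le\int_0^m\min\{1,c/w\}\,dw=c\,(1+\log(m/c)).\qquad∎
$$

Let $\mathcal Q$ be the event that, for every $r<K$ with $t_r<T$, at least $nL^2$ rounds $t\le t_r$ are $r$-heavy and have $V_t\le n$.

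**Lemma 5.** *Suppose that the quotas of item $i$ satisfy $q_i(r)=\bar q_r+O(\delta L)$ throughout the test phase, where $\bar q_1\le\dots\le\bar q_K=O(L)$. On $\mathcal Q$, for each $r<K$, item $i$ is tested at most $\bar q_r+O(\delta L)$ times in rounds that are not $r$-heavy. It is tested $O(\delta L)$ times after round $t_{K-1}$.*

*Proof.* Let $t_s<T$. We claim that $C_i(t_s)\ge\bar q_{s+1}-O(\delta L)$. If not, $i$ is due in every $s$-heavy round of the test phase up to $t_s$. Each of the $nL^2$ rounds provided by $\mathcal Q$ is then an exploration round, a test, a request of a user who has received $i$, or a request of a saturated user. These number at most
$$
2nb+nM+nM+nM/\delta=O(nL^{8/5}),
$$
a contradiction. So $i$ is tested only $O(\delta L)$ times after $t_s$ at levels up to $s+1$.

A round $t$ that is not $r$-heavy either has level at most $r$, or has level $s+1$ for some $s\ge r$ with $t>t_s$. This proves the first assertion. The case $s=K-1$ proves the second. ∎

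### D.2 Clustered items: Proof of Theorem 3

**Clustering phase.** On $\mathcal E$, the choice $\hat p=p$ is admissible unless some cluster has at most $2\delta n$ items, which has probability $e^{-\Omega(n)}$. If clustering fails, THU explores for $O(nM)$ recommendations and then, on $\mathcal E$, orders the clusters correctly. In that case $D_k(u)$ is at most the number of exploratory recommendations made to $u$. Failure thus contributes $O(nM)e^{-\Omega(n)}=o(nL)$.

From now on, assume that $\mathcal E$ holds and that clustering succeeds. Each centre is within $\delta$ of the mean of a typical item, and hence within $2\delta$ of a true rate. Since the $K$ centres are $10\delta$ apart, $|\hat p_k-p_k|\le2\delta$ for all $k$. Typical items, and items with $M$ responses, therefore have correct labels, and $|\hat Z_k-Z_k|\le\delta n$. The quantities $\hat Z_k$, $t_r$, $W_{kr}$ and $Y_i$ are independent of the arrivals.

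Fix $k<K$. A *descent* is a recommendation of an item outside $G_k$ that is neither exceptional nor a test. We bound $D_k(u)$ separately for users with and without a descent.

**Users with a descent.** Let $t$ be the round of the last descent of $u$. Let $U$ be the set of items of $G_k$ that she has not received by then. Their scores are at most that of the recommended item, so their labels exceed $k$. They are therefore atypical and have fewer than $M$ responses. In particular,
$$
D_k(u)\le|U|\le\delta n,\qquad N_u(t)\ge\hat Z_k-2\delta n .
$$
There are three cases.

1. She makes more than $3\delta n$ requests after $t$. If she receives all $n$ items, then $D_k(u)=0$. Otherwise each later request gives a test, an exceptional recommendation, or an item of $U$. So $D_k(u)\le|U|-(3\delta n-\Gamma-X_u)\le X_u$.

2. She is saturated at round $t$. Such users contribute in total at most $M/\delta$ times the number of atypical items. By (8), this has mean $o(n)$.

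3. Neither of these holds. Let $r$ be the smallest index with $t\le t_r$. Then $u$ is one of the users whose expected number is $W_{kr}$. Round $t$ has level at least $r$, and no $j\in U$ is due, so each $j\in U$ has at least $q_j(r)$ responses. Also $\hat\rho_j\le\hat p_k-5\delta$ and $\hat p_k-2\delta\le\rho_j$. The definition of the quota and Pinsker's inequality give
$$
Y_j\ge q_j(r)\,\mathrm{kl}(\hat\rho_j,\hat p_k-2\delta)\ge\log^+W_{kr}+2\delta^2b .
$$
Averaging first over the arrivals and then applying Lemma 4, these users contribute at most
$$
\sum_{r,j}\mathbb E\big[W_{kr}\mathbf 1\{Y_j\ge\log^+W_{kr}+2\delta^2b\}\big]=o(n).
$$

With (9), users with a descent contribute $o(nL)$ to $\mathbb E\sum_uD_k(u)$.

**Users without a descent.** Let $J_u\le\Gamma$ count the non-exceptional tests of items outside $G_k$ made on $u$. Then $D_k(u)\le|S_u\setminus G_k|\le X_u+J_u$.

Suppose that $N_u(T)\ge\hat Z_k+4\delta n$. Either she receives every item and $D_k(u)=0$, or $|S_u\setminus G_k|\ge3\delta n\ge2\Gamma$, which forces $X_u\ge J_u$. In all cases,
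$$
D_k(u)\le2X_u+J_u\,\mathbf 1\{N_u(T)<\hat Z_k+4\delta n\}. \tag{10}
$$

Consider a test made in a $k$-heavy round $t$. Given the rates, the response sequences and the arrivals so far, $N_{u_t}(T)$ has mean at least $\hat Z_k+5\delta n$ and variance $O(n)$. The test is therefore counted in (10) with probability $O(1/(\delta^2n))$. All such tests contribute $O(M/\delta^2)=o(nL)$.

It remains to count the tests in the other rounds. We may assume that $\mathcal Q$ holds and that $|Z_r-A_rn|\le\delta n$ for all $r$. Indeed, by Lemma 2(c) and Hoeffding's inequality, the exception has probability $O(L^{-2}+e^{-2\delta^2n})=o(\delta^2)$, and so costs $nM\cdot o(\delta^2)=o(nL)$.

A typical item of cluster $\ell$ satisfies the hypothesis of Lemma 5 with
$$
\bar q_r=\max_{k'<\ell}\frac{\log^+W_{k'r}}{\mathrm{kl}(p_\ell,p_{k'})}.
$$
By monotonicity, $W_{k'k}\le W(A_{k'}-4\delta,\,t(A_k+7\delta))$. Lemmas 5 and 2(b) now give
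$$
\mathbb E\sum_uD_k(u)\le nL\sum_{\ell>k}\alpha_\ell\max_{k'<\ell}\frac{\theta(A_{k'},A_k)}{\mathrm{kl}(p_\ell,p_{k'})}+o(nL).
$$
The terms with $k'\ge k$ vanish. Lemma 1 completes the proof. ∎

### D.3 Fixed catalogue: Proof of Theorem 4

We work on $\mathcal E$. Each user loses at most $n$. So by (9), users who receive an exceptional recommendation contribute $o(L)$. We consider the others.

**Users who are never tested.** Suppose that such a user has positive loss. Let her $k$-th request, made in round $t$, be the first at which she does not receive the Oracle's item. She has received items $1,\dots,k-1$, and now receives some $i>k$.

Item $i$ has some rank $k'\le k$ by score, and item $k$ is ranked below it. Hence
$$
\hat\rho_k\le\hat\rho_i\le p_i+\delta<p_k-\delta,
$$
so item $k$ has fewer than $M$ responses. It is not due, since the user is not tested. Let $r$ be the smallest index with $t\le t_r$. Since $W_{k'r}\ge W_{kr}$,
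$$
Y_k\ge\Big(b+\frac{\log^+W_{k'r}}{\mathrm{kl}(\hat\rho_k,\hat\rho_i)}\Big)\mathrm{kl}(\hat\rho_k,p_k)\ge2\delta^2b+\log^+W_{kr}.
$$
Moreover, $N_u(t_r)\ge k$. The number of users with this property is independent of $Y_k$ and has mean at most $W_{kr}$. By Lemma 4, users who are never tested contribute $o(1)$.

**Tested users.** If $t_r<T$, the expected number of users with $N_u(t_r)\ge r+1$ is asymptotic to $L^{2r+2}/(r+1)!$. So $\mathbb P(\mathcal Q^c)=O(L^{-4})$ by (1). There are at most $nM$ tests. Together with (8), this shows that the outcomes where $\mathcal Q$ fails or some item is atypical contribute $o(1)$.

When all items are typical, the ranking is always correct. A tested user has exactly one test, say of item $j$. If $N_u(T)\ge j$, she ends with the Oracle's set. Otherwise she receives $j$ in place of item $N_u(T)$. Her loss is therefore $(p_{N_u(T)}-p_j)^+$, and tested users contribute at most
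$$
\sum_j\mathbb E\sum_t\mathbf 1\{j\text{ is tested in round }t\}\,c_j(V_t,t)+o(1). \tag{11}
$$

Lemma 5 applies to item $j$ with $\bar q_v=\max_{k<j}\log^+W_{kv}/\mathrm{kl}(p_j,p_k)$. For $v<n$ we have $L^{-1}\log^+W_{kv}\to(1-k(1-\sigma_v))^+$, which is zero for $k>v$. Hence, for $v<j$, at most $(d_{jv}+o(1))L$ tests of $j$ have $V_t\le v$.

Item $j$ is tested $O(L)$ times in all, and only $o(L)$ times after $t_{n-1}$. By (6), we may thus replace $c_j(V_t,t)$ by $c_{jV_t}$ in (11), at a cost of $o(L)$. Summation by parts bounds the result by
$$
\sum_j\sum_{v<j}(c_{jv}-c_{j,v+1})\,d_{jv}L+o(L)=(\Phi_F+o(1))L .\qquad∎
$$

## E Short and long horizons: Proof of Proposition 1

**Case $0<\gamma<\alpha_1$.** For each item, keep the running sum of its responses, each reduced by $(p_1+p_2)/2$. Discard the item once this sum falls below $-B$. The sum has positive drift for items of the best cluster. So we can choose the constant $B$ such that these items are never discarded with probability greater than $\gamma/\alpha_1$.

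Recommend a feasible item that has not been discarded, whenever one exists. By Hoeffding's inequality and (4), with probability $1-m^{-\omega(1)}$ the items that would never be discarded outnumber $\max_uN_u(T)$. On this event no discarded item is recommended. An item outside $G_1$ has negative drift, so it is recommended $O(1)$ times in expectation before being discarded. The regret is $O(n)=O(T/m)$.

**Case $\gamma>A_{K-1}$.** Run the exploration phase until every item has $M'=\lceil CL\rceil$ responses. Then always recommend the feasible item whose first $M'$ responses have the largest mean. For a large constant $C$, this orders the clusters correctly with probability $1-O(m^{-3})$.

Fix $0<\eta<\min\{1,\gamma-A_{K-1}\}$. By (4) and Hoeffding's inequality, two events hold with probability $1-m^{-\omega(1)}$. First, no user makes more than $\eta n$ requests in the first $2nM'$ rounds, so exploration is over by then. Second, every user has $N_u(T)\ge Z_{K-1}+\eta n$.

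On these events every user receives all of $G_{K-1}$, so $D_k(u)=0$ for all $k$ and $u$. The regret is at most $mn\cdot O(m^{-3})=o(1)$. ∎
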